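# Derandomising the Min-Max Problem of Submodular-Concave Functions: Tight Bounds on the Support Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider min-max problems whose cost is submodular in a subset of $n$ elements, and concave and $L$-Lipschitz in $y\in\mathbb R^m$. The maximiser ranges over a convex set of diameter $D$, on which the cost is bounded by $M$. The method of Farzin et al. (2026) reaches duality gap $\epsilon$ with a random set whose realisation is hidden from the maximiser. We determine how many values this random set must take. If the gradient in $y$ is $\beta$-Lipschitz on $\mathbb R^m$, with $\beta=\infty$ for non-smooth costs, the worst-case number is, up to universal constants,

$$1+\min\Big\{n,\ m,\ \frac{L^2D^2}{\epsilon^2},\ \frac M\epsilon,\ \frac{(L+\sqrt{\beta M})D}{\epsilon}\Big\}.$$

We then assume that a pure saddle point exists. For non-smooth costs in sufficiently high dimension, beating the worst-case gap of $k$ sets by more than a constant factor still takes $\exp(\Omega(\min\{n,m\}/k^3))$ value queries. For smooth costs, polynomially many queries and unrestricted computation suffice to find a pure $\epsilon$-saddle point.

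## 1. Introduction

This paper concerns the mixed-integer problem

$$\min_{S\subset[n]}\ \max_{y\in\mathcal Y}\ f(S,y),\tag{1}$$

where $f:2^{[n]}\times\mathbb R^m\to\mathbb R$ is submodular in $S$ and concave in $y$, and $\mathcal Y$ is compact and convex. Farzin et al. (2026) assume that (1) has a saddle point and set out to approximate it. They run a zeroth-order extragradient method on the Lovász extension and round its output at a uniform threshold $\tau$. Their Theorem 3.2 bounds the expectation of

$$\max_{y\in\mathcal Y}E_\tau[f(S_\tau,y)]-\min_{S\subset[n]}f(S,\bar y).\tag{2}$$

The maximum lies outside $E_\tau$. The guarantee is therefore for a lottery over as many as $n+1$ sets, and need not hold for any one of them. We ask how far it can be moved towards a single set. What gap is attainable with $k$ sets, and does the saddle point assumption help?

Small supports have a long history in game theory. Bohnenblust et al. (1950) showed that $m+1$ actions suffice against a concave opponent of dimension $m$. Althöfer (1994) and Lipton & Young (1994) obtained sparse strategies by sampling. Maurey's argument (Pisier, 1981) and the dimension-free Helly theorem (Adiprasito et al., 2020) give error $O(LD/\sqrt k)$ without submodularity. Buchheim & Kurtz (2017) studied lists of $k$ solutions in robust optimisation with linear costs. For (1), Li et al. (2026) identified the relaxed value with the mixed value and noted that a chain of $n+1$ sets attains it. Iyer (2020) and Mualem et al. (2024) studied the approximability of other submodular min-max problems by a single set. We know of no earlier tight trade-off between gap and support for (1).

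We show that the worst-case gap of $k$ sets, when $n,m\ge4k$, has the order of

$$\Delta_k=\min\Big\{\frac{LD}{\sqrt k},\ \frac Mk,\ \frac{(L+\sqrt{\beta M})D}{k}\Big\}.\tag{3}$$

The first two upper bounds follow from standard arguments. The third rests on a new inequality for gradients along a chain of sets, and we prove matching lower bounds for all three. We then construct non-smooth problems that have a pure saddle point, yet on which the same lower bound holds for every algorithm with subexponentially many queries. Thus (2) can be strengthened to $k$ sets at a cost of order $\Delta_k$, and under the assumptions of Farzin et al. this cost cannot be avoided efficiently.

*Outline:* Section 2 fixes the problem class. Section 3 gives the rounding scheme and the offline and online results. Section 4 illustrates the bounds and Section 5 concludes. Auxiliary constructions and proofs are in Appendices A and B.

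*Notation:* We write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$, and $\chi_S$ for the characteristic vector of $S$. Inclusions need not be strict. The norm $\|\cdot\|$ is Euclidean, and $\nabla$ is always taken in $y$.

## 2. Preliminaries

### 2.1 Problem Class and Saddle Points

Let $M,L,D>0$ and $\beta\in[0,\infty]$.

**Assumption 2.1.** The set $\mathcal Y\subset\mathbb R^m$ is nonempty, compact and convex, with diameter at most $D$. Moreover:

1. $f(\cdot,y)$ is submodular for every $y\in\mathbb R^m$.
2. $f(S,\cdot)$ is concave and $L$-Lipschitz on $\mathbb R^m$ for every $S$.
3. $|f|\le M$ on $2^{[n]}\times\mathcal Y$.
4. If $\beta<\infty$, every $f(S,\cdot)$ has a $\beta$-Lipschitz gradient on $\mathbb R^m$.

For $\beta=\infty$, these are the structural assumptions of Farzin et al. (2026). As in that work, submodularity and concavity are required on all of $\mathbb R^m$.

A *pure saddle point* is a pair $(S^*,y^*)$ with $f(S^*,y)\le f(S^*,y^*)\le f(S,y^*)$ for all $S$ and all $y\in\mathcal Y$. We assume one exists only where stated.

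**Definition 2.2.** A *$k$-lottery* is a distribution $p$ supported on at most $k$ subsets of $[n]$. For $\bar y\in\mathcal Y$, let

$$U(p)=\max_{y\in\mathcal Y}E_{S\sim p}f(S,y),\qquad \mathrm{Gap}(p,\bar y)=U(p)-\min_Sf(S,\bar y).$$

A *pure $\epsilon$-saddle point* is a pair with $k=1$ and gap at most $\epsilon$.

When an algorithm produces $p$ at random, the maximum in $U(p)$ is taken after $p$ is known. Algorithms know $\mathcal Y$ and the parameters, and access $f$ through exact value queries.

### 2.2 The Lovász Extension

For $x\in[0,1]^n$, let $S_\tau=\{i:x_i>\tau\}$ and

$$f^L(x,y)=\int_0^1f(S_\tau,y)\,d\tau,\qquad \zeta(x)=\max_{y\in\mathcal Y}f^L(x,y).$$

We use the following standard facts (Lovász, 1983). The function $f^L(\cdot,y)$ is convex and has the same minimum as $f(\cdot,y)$. A lottery on nested sets with mean characteristic vector $x$ has expected cost $f^L(x,y)$. The increments of $f(\cdot,y)$ along a maximal chain associated with $x$ form a subgradient $g$ at $x$. This subgradient satisfies $\sum_{i\in S}g_i\le f(S,y)-f(\emptyset,y)$, with equality for $S=[n]$.

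Taking $P=\{i:g_i>0\}$ gives the familiar bound (cf. Hazan & Kale, 2012)

$$\|g\|_1\le2f(P,y)-f(\emptyset,y)-f([n],y)\le4M\qquad(y\in\mathcal Y).\tag{4}$$

By the minimax theorem, $f^L$ always has a saddle point. Its value is $v=\min_x\zeta(x)=\max_{y\in\mathcal Y}\min_Sf(S,y)$.

## 3. Main Results

### 3.1 Rounding Framework

We round by stratified sampling of the threshold. The scheme makes no queries and uses none of $M,L,D,\beta$.

> **Algorithm 1: Stratified threshold rounding**
>
> 1. Input: $x\in[0,1]^n$ and an integer $k\ge1$.
> 2. Draw $\tau_j$ uniformly from $((j-1)/k,\,j/k)$, independently for $j\in[k]$.
> 3. Return the lottery $p$ that puts weight $1/k$ on each $S_{\tau_j}$.

Its analysis for smooth costs uses the next lemma, whose bound does not depend on the length of the chain.

**Lemma 3.1.** Let Assumption 2.1 hold with $\beta<\infty$. For every chain $C_0\subset\dots\subset C_r$ and every $y\in\mathcal Y$,

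$$\Big(\sum_{i=1}^r\|\nabla f(C_i,y)-\nabla f(C_{i-1},y)\|^2\Big)^{1/2}\le2L+14\sqrt{\beta M}.$$

All results of this section are proved in Appendix B.

### 3.2 Offline Settings

**Theorem 3.2.** Under Assumption 2.1, for every $x\in[0,1]^n$, Algorithm 1 satisfies

$$E[U(p)]\le\zeta(x)+10\Delta_k.$$

Applied to the averaged iterate of Farzin et al., this turns their guarantee $\epsilon$ for (2) into $E[\mathrm{Gap}(p,\bar y)]\le\epsilon+10\Delta_k$. The next theorem shows that other sets or other weights improve the loss by at most a constant factor in the worst case.

**Theorem 3.3.** For all $M,L,D,\beta,k$ and all $n,m\ge4k$, there is a problem satisfying Assumption 2.1 such that

$$\mathrm{Gap}(p,\bar y)\ge\Delta_k/64$$

for every $k$-lottery $p$ and every $\bar y\in\mathcal Y$.

**Corollary 3.4.** Let $K(\epsilon)$ be the least $k$ for which every problem satisfying Assumption 2.1 admits a $k$-lottery and a point $\bar y$ with gap at most $\epsilon$. Then, with universal constants,

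$$K(\epsilon)=\Theta\Big(1+\min\Big\{n,\ m,\ \frac{L^2D^2}{\epsilon^2},\ \frac M\epsilon,\ \frac{(L+\sqrt{\beta M})D}{\epsilon}\Big\}\Big).$$

The problems in Theorem 3.3 have no pure saddle point. When there is one, a single set achieves gap zero, and the question becomes what an algorithm can find.

**Theorem 3.5.** Let $\beta=\infty$ and $W=\lfloor\min\{n,m\}/(1602k^2)\rfloor\ge1$. Consider any randomised algorithm that makes at most $q$ queries and returns a $k$-lottery $p$ and a point $\bar y\in\mathcal Y$. There is a problem satisfying Assumption 2.1 and having a pure saddle point on which

$$\mathrm{Gap}(p,\bar y)\ge\frac1{360}\min\Big\{\frac{LD}{\sqrt k},\ \frac Mk\Big\}$$

with probability at least $1-(q+k)e^{-W/(3072k)}$. This holds even if a query at $S$ reveals the whole function $f(S,\cdot)$.

The bound matches Theorem 3.2 for all $M,L,D$. Beating it with constant probability takes $\exp(\Omega(\min\{n,m\}/k^3))$ queries once $\min\{n,m\}\ge Ck^3\log(2k)$, for a universal constant $C$. The case $k=1$ shows that a pure $\epsilon$-saddle point with $\epsilon<\min\{LD,M\}/360$ cannot be found efficiently.

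Non-smoothness is essential to this obstruction.

**Theorem 3.6.** Let Assumption 2.1 hold with $\beta<\infty$, and suppose that a pure saddle point exists. With unrestricted computation, a pure $\epsilon$-saddle point can be found with probability at least $2/3$ using a number of queries polynomial in $n$, $m$, $M/\epsilon$, $LD/\epsilon$ and $\beta D^2/\epsilon$.

**Remark 3.7.** Smoothness on $\mathcal Y$ alone is not enough. The hard costs in Theorem 3.5 are affine on $\mathcal Y$, with a kink along its boundary.

### 3.3 Online Settings

Let $f_0,\dots,f_N$ be a fixed sequence satisfying Assumption 2.1 with a common $\mathcal Y$, and let $\mathrm{Gap}_t$ denote the gap for $f_t$. Let $(\hat x_t,\hat y_t)$ be the iterates of Farzin et al., and let $\text{Dual-Gap}_{\tau,N}$ be the sum of the gaps (2) bounded in their Theorem 3.6.

**Corollary 3.8.** If $p_t$ is obtained from $\hat x_t$ by Algorithm 1, then

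$$E\sum_{t=0}^N\mathrm{Gap}_t(p_t,\hat y_t)\le E[\text{Dual-Gap}_{\tau,N}]+10(N+1)\Delta_k.$$

If $n,m\ge4k$, there is a constant sequence on which every method playing $k$-lotteries has total gap at least $(N+1)\Delta_k/64$.

## 4. Illustrative Example

Take $L=D=1$ and $M=1/\epsilon$, so that the maximiser influences only a small part of the cost. For small fixed $\epsilon$ and $n=m$ large, the results give the following support sizes.

| Cost on $\mathbb R^m$ | Needed in the worst case | Needed with a pure saddle point and polynomially many queries |
|---|---|---|
| Affine, $\beta=0$ | $\Theta(\epsilon^{-1})$ | $1$ |
| Smooth, $\beta=1$ | $\Theta(\epsilon^{-3/2})$ | $1$ |
| Non-smooth | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |

## 5. Conclusions and Future Work

We determined the support size of approximate saddle points of submodular-concave functions up to universal constants. For non-smooth costs in high dimension, stratified rounding is also optimal, up to a constant factor, among polynomial-query methods that may assume a pure saddle point. Two questions remain. The algorithm behind Theorem 3.6 searches an exponentially large family, and we have not determined the best support achievable in polynomial time for smooth costs. We have also not optimised the dependence of the dimension on $k$ in Theorem 3.5.

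## Appendix A. Complementary Constructions

For a finite set $S$ of positive integers, let $\mathrm{top}(S)=\max(S\cup\{0\})$, and let $\mathrm{bot}(S)$ be the largest $j$ with $[j]\subset S$. The *spread* $\mathrm{spr}=\mathrm{top}-\mathrm{bot}$ is nonnegative and vanishes on the prefixes $[j]$.

The top of a union is the larger of the two tops, and the top of an intersection is at most the smaller. Hence every nondecreasing function of $\mathrm{top}$ is submodular. Similarly, $-\mathrm{bot}$ is submodular, and therefore so is $\mathrm{spr}$.

The first lemma lets a set select one coordinate of $y$.

**Lemma A.1.** Let $d\ge2$ and $\rho>0$, and index the coordinates of $\mathbb R^d$ by $0,\dots,d-1$. There is a submodular-concave function $G_\rho:2^{[d-1]}\times\mathbb R^d\to\mathbb R$ such that:

1. $G_\rho(S,\cdot)$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and has a $(1/\rho)$-Lipschitz gradient.
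2. If $\|y\|_\infty\le\rho$, then $G_\rho(S,y)=y_{\mathrm{top}(S)}+4\rho\,\mathrm{spr}(S)$. In particular, $|G_\rho(S,y)|\le4\rho d$.

*Proof.* With $e_j$ the standard basis vectors, define

$$h_j(y)=\min_{\|w\|_1\le1}\Big\{\langle w,y\rangle+\rho\|w-e_j\|_1+\frac\rho2\|w-e_j\|^2\Big\},$$

$$G_\rho(S,y)=h_{\mathrm{top}(S)}(y)+4\rho\,\mathrm{spr}(S).$$

Each $h_j$ is a minimum of affine functions with slopes in the $\ell_1$ ball, so it is concave and $1$-Lipschitz for $\|\cdot\|_\infty$. The function $-h_j(-y)$ is the conjugate of a $\rho$-strongly convex function, which gives the gradient bound. If $\|y\|_\infty\le\rho$, then $\langle w-e_j,y\rangle+\rho\|w-e_j\|_1\ge0$ for all $w$, so $h_j(y)=y_j$.

For arbitrary $y$, the last two terms in the minimum sum to a value in $[0,4\rho]$. Thus $0\le h_j(y)+\|y\|_\infty\le4\rho$, and $j\mapsto h_j(y)+4\rho j$ is nondecreasing. So $G_\rho(\cdot,y)$ is a nondecreasing function of $\mathrm{top}$ minus $4\rho\,\mathrm{bot}$, and is submodular. ∎

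Call a vector in $\{\pm1\}^d$ *balanced* if its entries sum to zero.

**Lemma A.2.** Let $d=2k$ and $B=1600k^2$. There are a number $\gamma\in[(24k)^{-1/2},k^{-1/2}]$ and balanced vectors $s_1,\dots,s_B\in\{\pm1\}^d$, arranged in opposite pairs, with the following property. Put $Aw=B^{-1}\sum_bw_bs_b$. For every balanced $\sigma$, some $w^\sigma\in[-1,1]^B$ satisfies

$$\sum_bw^\sigma_b=0,\qquad\|Aw^\sigma-\gamma\sigma\|_\infty\le\gamma/2.$$

*Proof.* Let $s$ be a uniform balanced vector, let $X=\langle s,\sigma\rangle$, and put $\gamma=E|X|/d$. This number does not depend on $\sigma$. Distinct entries of $s$ have correlation $-1/(d-1)$, so $EX^2=d^2/(d-1)$. Hence $\gamma\le(d-1)^{-1/2}\le k^{-1/2}$.

The variable $X$ is twice a sum of $k$ signs sampled without replacement. Convex moments of such a sum are bounded by those for sampling with replacement (Hoeffding, 1963, Thm. 4), so $EX^4\le48k^2=12d^2$. Hölder's inequality gives

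$$E|X|\ge\frac{(EX^2)^{3/2}}{(EX^4)^{1/2}}\ge\sqrt{d/12},$$

which is the lower bound on $\gamma$.

Set $\mathrm{sign}(0)=0$. The vector $E[s\,\mathrm{sign}(X)]$ is constant on each level set of $\sigma$, has coordinate sum zero, and has inner product $\gamma d$ with $\sigma$. It therefore equals $\gamma\sigma$.

Draw $B/2$ independent copies of $s$, append their negatives, and let $w^\sigma_b=\mathrm{sign}\langle s_b,\sigma\rangle$. These entries sum to zero. By Hoeffding's inequality, a given coordinate of $Aw^\sigma-\gamma\sigma$ exceeds $\gamma/2$ in absolute value with probability at most $2e^{-B\gamma^2/16}\le2e^{-2d}$. Since $2d\,2^de^{-2d}<1$, some draw works for all coordinates and all $\sigma$. ∎

## Appendix B. Proofs of Lemmas, Theorems and Corollaries

We use the following fact twice. If $u\ge0$ on $\mathbb R^m$ has a $b$-Lipschitz gradient, then

$$\|\nabla u(y)\|^2\le2b\,u(y).\tag{5}$$

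Indeed, $0\le u(y-\nabla u(y)/b)\le u(y)-\|\nabla u(y)\|^2/(2b)$. The case $b=0$ follows by taking a limit.

In the lower bounds, we reach the required $n$ and $m$ by adding elements and coordinates on which $f$ does not depend. The new coordinates are zero on $\mathcal Y$.

### Proof of Lemma 3.1

For $I\subset[r]$, let

$$F(I)=f\Big(C_0\cup\bigcup_{i\in I}(C_i\setminus C_{i-1}),\ \cdot\ \Big).$$

This is a function on $\mathbb R^m$, and it is pointwise submodular in $I$. Write $F(i\mid I)=F(I\cup\{i\})-F(I)$. For a uniformly random $X\subset[r]$, put

$$g_i=F(i\mid[i-1]),\qquad b_i=E\,F(i\mid X\setminus\{i\}),\qquad c_i=E\,F(i\mid X\cap[i-1]).$$

We bound the gradients of the three terms in

$$g_i=b_i+(c_i-b_i)-(c_i-g_i).$$

Let $\xi_i=1$ if $i\in X$, and $\xi_i=-1$ otherwise. These variables are orthonormal, and $\nabla b_i=2E[\xi_i\nabla F(X)]$. Bessel's inequality gives $\sum_i\|\nabla b_i\|^2\le4L^2$.

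By submodularity, $c_i-b_i$ and $c_i-g_i$ are nonnegative on $\mathbb R^m$. Both have $4\beta$-Lipschitz gradients. To bound their sums, note that the event $i\in X$ has probability $1/2$ and is independent of $X\setminus\{i\}$. Telescoping therefore gives

$$\sum_ig_i=F([r])-F(\emptyset),\qquad\sum_ic_i=2\big(EF(X)-F(\emptyset)\big),$$

$$\sum_ib_i\ge\sum_iE\,F\big(i\mid(X\setminus\{i\})\cup\{i+1,\dots,r\}\big)=2\big(F([r])-EF(X)\big).$$

At $y\in\mathcal Y$, it follows that $\sum_i(c_i-g_i)\le4M$ and $\sum_i(c_i-b_i)\le8M$. By (5) and the triangle inequality,

$$\Big(\sum_i\|\nabla g_i(y)\|^2\Big)^{1/2}\le2L+\sqrt{64\beta M}+\sqrt{32\beta M}\le2L+14\sqrt{\beta M}.\qquad∎$$

### Proof of Theorem 3.2

Let $x'=E_{S\sim p}\chi_S$. The number of thresholds below $x_i$ is $\lfloor kx_i\rfloor$ or $\lceil kx_i\rceil$, so $\|x'-x\|_\infty\le1/k$. The sets in $p$ are nested, so $U(p)=\zeta(x')$. Convexity and (4) give $U(p)\le\zeta(x)+4M/k$.

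For the other two terms, let $y^\circ$ maximise $f^L(x,\cdot)$ over $\mathcal Y$. This function is a finite convex combination of finite concave functions on $\mathbb R^m$. The sum rule and the optimality condition provide supergradients $a(S)$ of $f(S,\cdot)$ at $y^\circ$ such that

$$\bar a=\int_0^1a(S_\tau)\,d\tau\quad\text{satisfies}\quad\langle\bar a,y-y^\circ\rangle\le0\ \text{ for all }y\in\mathcal Y.$$

By concavity, every lottery $p$ on the level sets of $x$ satisfies

$$U(p)\le E_{S\sim p}f(S,y^\circ)+D\,\|E_{S\sim p}a(S)-\bar a\|.\tag{6}$$

For Algorithm 1, the first term has expectation $\zeta(x)$, and $E_{S\sim p}a(S)$ has expectation $\bar a$. By independence,

$$E\|E_{S\sim p}a(S)-\bar a\|^2=\frac1{k^2}\sum_jV_j,\qquad V_j=E\|a(S_{\tau_j})-Ea(S_{\tau_j})\|^2.$$

Since $V_j\le L^2$, we obtain $E[U(p)]\le\zeta(x)+LD/\sqrt k$.

Now let $\beta<\infty$, so that $a(S)=\nabla f(S,y^\circ)$. With an independent copy $\tau'_j$ of $\tau_j$, we have $V_j=\frac12E\|a(S_{\tau_j})-a(S_{\tau'_j})\|^2$. The $2k$ level sets form a chain in which the two sets from each stratum are consecutive. Lemma 3.1 gives

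$$\sum_jV_j\le\tfrac12\big(2L+14\sqrt{\beta M}\big)^2.$$

Thus $E[U(p)]\le\zeta(x)+10(L+\sqrt{\beta M})D/k$. ∎

### Proof of Theorem 3.3

*Case $L\ge\sqrt{\beta M}$.* Let $d=4k$, $\lambda=\min\{M,LD\}/2$ and $x^\circ_i=1-i/d$ for $i\in[d]$. Let $\mathcal Y\subset\mathbb R^d$ be the ball of radius $D/2$ about the origin. For $S\subset[d]$, define

$$f(S,y)=\lambda\Big(\frac{2\langle\chi_S-x^\circ,y\rangle}{D\sqrt d}+\frac{\mathrm{spr}(S)}d\Big).$$

This function is submodular in $S$ and affine in $y$. It is $(2\lambda/D)$-Lipschitz and bounded by $2\lambda$ on $\mathcal Y$, so Assumption 2.1 holds. Its average over the prefixes $[0],\dots,[d-1]$ is zero. Hence $\min_Sf(S,\bar y)\le0$ and $\mathrm{Gap}(p,\bar y)\ge U(p)$.

For a $k$-lottery $p$, put $x=E_p\chi_S$ and $x'=E_p\chi_{[\mathrm{top}(S)]}$. Then $\|x-x'\|_1\le E_p\mathrm{spr}(S)$, so

$$U(p)=\lambda\Big(\frac{\|x-x^\circ\|}{\sqrt d}+\frac{E_p\mathrm{spr}(S)}d\Big)\ge\frac\lambda d\|x'-x^\circ\|_1.$$

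We have $x'_i\ne x'_{i+1}$ for at most $k$ indices. So $x'$ is constant on at least $k$ of the $2k$ pairs $\{2j-1,2j\}$. Each such pair contributes at least $1/d$ to $\|x'-x^\circ\|_1$. Therefore

$$U(p)\ge\frac{\lambda k}{d^2}=\frac{\min\{M,LD\}}{32k}\ge\frac{\Delta_k}{64}.$$

*Case $L<\sqrt{\beta M}$.* Let $d=2k$ and

$$\alpha=\min\Big\{L,\sqrt{\tfrac{\beta M}{8k}}\Big\},\qquad\rho=\frac M{8k\alpha},\qquad r=\min\Big\{\rho,\frac D{\sqrt{8k}}\Big\}.$$

Take $f=\alpha G_\rho$ and $\mathcal Y=\{y\in\mathbb R^d:\|y\|_\infty\le r,\ \sum_jy_j=0\}$. Assumption 2.1 follows from Lemma A.1, because

$$\alpha\le L,\qquad\alpha/\rho\le\beta,\qquad4\alpha\rho d=M,\qquad2r\sqrt d\le D.$$

The average of $f$ over the prefixes again vanishes on $\mathcal Y$, so $\mathrm{Gap}(p,\bar y)\ge U(p)$.

The sets of a $k$-lottery have at most $k$ different tops. Choose a balanced $\sigma$ equal to $+1$ at all of them. At $y=r\sigma$, every set in the lottery costs at least

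$$\alpha r=\min\Big\{\frac M{8k},\ \frac{LD}{\sqrt{8k}},\ \frac{D\sqrt{\beta M}}{8k}\Big\}\ge\frac{\Delta_k}{16}.\qquad∎$$

### Proof of Corollary 3.4

Let $(x^*,y^*)$ be a saddle point of $f^L$. The level sets of $x^*$ give gap zero with at most $n+1$ sets. Each level set of positive weight has cost $v$ at $y^*$. Apply (6) with $y^\circ=y^*$, and use Carathéodory's theorem to write $\bar a$ as a convex combination of $m+1$ of their supergradients. This gives gap zero with at most $m+1$ sets.

Let $\kappa(\epsilon)$ be the minimum of the last three terms in the corollary. Then $\Delta_k\le\epsilon$ exactly when $k\ge\kappa(\epsilon)$. Theorem 3.2 at $x^*$ gives $K(\epsilon)\le\lceil100\kappa(\epsilon)\rceil$. Theorem 3.3 gives $K(\epsilon)>k$ whenever $k\le\min\{n,m\}/4$ and $k<\kappa(\epsilon)/4096$. Together with $K(\epsilon)\ge1$, these bounds prove the claim. ∎

### Proof of Theorem 3.5

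In the construction, the minimiser selects a label in each of $W$ blocks and also supplies $B$ bits per block. The maximiser tests whether the bits encode the labels. A penalty cancels any gain from non-constant bits, except near one hidden encoding.

**Step 1: the construction.** Take $d,B,\gamma,s_b,A$ from Lemma A.2, and set $\rho=2\gamma$ and $\eta=\gamma/16$. The ground set consists of $W$ copies of $[d-1]$ together with $V=[W]\times[B]$. Write a subset as $S=(S_1,\dots,S_W,Z)$ with $Z\subset V$, and put $z=2\chi_Z-\mathbf 1\in\{\pm1\}^V$.

The maximiser chooses $y=(\theta,w)$, where $w=(w_1,\dots,w_W)\in\mathbb R^V$, from

$$\mathcal Y=\{(\theta,w):0\le\theta\le1,\ \|w\|_\infty\le1,\ \|Aw_u\|_\infty\le\rho\ \text{for all }u\}.$$

The number of elements and the dimension are both at most $1602k^2W$.

Draw $j_1,\dots,j_W$ independently and uniformly from $\{0,\dots,d-1\}$, and let

$$R=\{(u,b):s_b(j_u)=1\}.$$

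The vectors $s_b$ come in opposite pairs, so $|R|=|V|/2$. They are balanced, so each element of $V$ lies in $R$ with probability $1/2$. We hide $R$ using a truncated rank function of the kind used by Svitkina & Fleischer (2011):

$$Q_R(Z)=\frac4{|V|}\min\Big\{|Z|,\ \frac{|V|}2,\ |Z\setminus R|+\Big(\frac14+\eta\Big)|V|\Big\}-\frac{2|Z|}{|V|}-4\eta.$$

The minimum is a truncation of the monotone submodular function $|Z\setminus R|+\min\{|Z\cap R|,(\frac14+\eta)|V|\}$. Hence $Q_R$ is submodular. Omitting the third entry gives

$$Q_0(Z)=\frac{2\min\{|Z|,|V|-|Z|\}}{|V|}-4\eta.$$

Since $|R|=|V|/2$, we have $Q_R(Z)=\min\{Q_0(Z),\,2|Z\triangle R|/|V|\}$. Thus $|Q_R|\le1$ and $Q_R(R)=0$. Define

$$F_R(S,y)=\frac1W\sum_{u=1}^WG_\rho(S_u,Aw_u)-\frac{\langle z,w\rangle}{|V|}+\min\{\theta,\ \theta Q_R(Z)\}.$$

Define $F_0$ in the same way with $Q_0$. Neither $F_0$ nor $\mathcal Y$ depends on $R$.

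**Step 2: the assumptions.** All three terms of $F_R$ are concave in $y$. The last equals $\theta Q_R(Z)$ for $\theta\ge0$ and $\theta$ for $\theta<0$. Hence $F_R(\cdot,y)$ is submodular for every $y$.

Use the Euclidean norm $(\theta^2+\|w\|^2/|V|)^{1/2}$, in which $\mathcal Y$ has diameter at most $\sqrt5$. Replacing $w$ by $w'$ changes each of the first two terms by at most

$$\|w-w'\|_1/|V|\le\|w-w'\|/\sqrt{|V|}.$$

The last term is $1$-Lipschitz in $\theta$, so $F_R(S,\cdot)$ is $\sqrt5$-Lipschitz. On $\mathcal Y$, we have $|F_R|\le4\rho d+2\le18\sqrt k$. After rescaling the coordinates, $\lambda F_R$ therefore satisfies Assumption 2.1 with

$$\lambda=\min\Big\{\frac{LD}5,\ \frac M{18\sqrt k}\Big\}.$$

**Step 3: the saddle point.** Let $S^*=([j_1],\dots,[j_W],R)$. For $y\in\mathcal Y$, Lemma A.1 gives

$$G_\rho([j_u],Aw_u)=\frac1B\sum_bs_b(j_u)\,w_{u,b}.$$

The first two terms of $F_R(S^*,y)$ cancel and the third is zero. Thus $F_R(S^*,\cdot)=0$ on $\mathcal Y$. Also, $F_R(S,0)=4\rho W^{-1}\sum_u\mathrm{spr}(S_u)\ge0$ for all $S$. Hence $(S^*,0)$ is a pure saddle point, and $\min_SF_R(S,\bar y)\le0$ for all $\bar y\in\mathcal Y$.

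**Step 4: any $k$ sets are poor for $F_0$.** Fix at most $k$ sets. For each block $u$, choose a balanced $\sigma_u$ equal to $+1$ at the tops of all their $u$-th components. Take $\theta=1$ and $w_u=w^{\sigma_u}$. By Lemma A.2 this point lies in $\mathcal Y$, and the first term of $F_0$ is at least $\gamma/2$ on each of the sets.

The entries of $w$ sum to zero, so

$$\langle z,w\rangle=\langle z+\mathbf 1,w\rangle=\langle z-\mathbf 1,w\rangle\le2\min\{|Z|,|V|-|Z|\}.$$

The last two terms of $F_0$ therefore sum to at least $-4\eta=-\gamma/4$. At this one point of $\mathcal Y$, all the sets cost at least $\gamma/4$.

**Step 5: indistinguishability.** Call $S$ *typical* if $|Z\setminus R|\ge|Z|/2-\eta|V|$. For such a set, the third entry in the minimum defining $Q_R$ is at least the average of the first two. Hence $F_R(S,\cdot)=F_0(S,\cdot)$.

For fixed $Z$, the variable $|Z\setminus R|$ has mean $|Z|/2$ and is a sum of $W$ independent terms in $[0,B]$. By Hoeffding's inequality, a fixed set is atypical with probability at most

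$$e^{-2\eta^2W}\le e^{-W/(3072k)}.$$

Fix the algorithm's random seed and answer its queries with $\lambda F_0$. This determines at most $q$ queried sets and $k$ output sets, independently of $R$. They are all typical with probability at least $1-(q+k)e^{-W/(3072k)}$. In that event the run on $\lambda F_R$ is identical, and Steps 3 and 4 give

$$\mathrm{Gap}(p,\bar y)\ge\frac{\lambda\gamma}4\ge\frac\lambda{20\sqrt k}\ge\frac1{360}\min\Big\{\frac{LD}{\sqrt k},\ \frac Mk\Big\}.$$

Averaging over the seed shows that some fixed $R$ gives the stated probability. ∎

### Proof of Theorem 3.6

Increase $\beta$ if necessary so that $\beta D^2\ge\epsilon$, and put $\eta=\epsilon^2/(400n^4\beta D^2)$.

Theorem 3.2 of Farzin et al. (2026), applied after rescaling, makes the expectation of (2) at most $\eta/3$. It uses a number of queries polynomial in $n,m,M/\eta,LD/\eta$. By Markov's inequality, with probability at least $2/3$ its output satisfies

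$$\phi:=\min_Sf(S,\bar y)\ge v-\eta.$$

Assume this event, and put $\delta(S)=f(S,\bar y)-\phi\ge0$. The set $S^*$ of a pure saddle point has $f(S^*,\cdot)\le v$ on $\mathcal Y$, so $\delta(S^*)\le\eta$.

**A lattice containing $S^*$.** Compute $\phi$. For each $i\ne j$, also compute a minimiser $A_{ij}$ of $\delta$ among the sets that contain $i$ but not $j$. This takes polynomially many queries (Schrijver, 2000). Among $\emptyset$, $[n]$ and the $A_{ij}$, call those with $\delta\le\eta$ *generators*. Let $\mathcal L$ be their closure under unions and intersections.

If $S^*$ is $\emptyset$ or $[n]$, it is a generator. Otherwise $S^*=\bigcup_{i\in S^*}\bigcap_{j\notin S^*}A_{ij}$, and all these $A_{ij}$ are generators. Thus $S^*\in\mathcal L$.

If a member of $\mathcal L$ contains $i$ but not $j$, then so does some generator. The same formula therefore expresses each member other than $\emptyset$ and $[n]$ using at most $n^2$ generators. Those two, if they are members, need at most $n$. Since $\delta$ is nonnegative and submodular, it is subadditive under both operations. Hence $\delta\le n^2\eta$ on $\mathcal L$.

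**Learning all gradients on the lattice.** Take a maximal chain $C_0\subsetneq\dots\subsetneq C_r$ in $\mathcal L$. For $S\in\mathcal L$, maximality forces $C_0\subset S\subset C_r$ and $(S\cap C_i)\cup C_{i-1}\in\{C_{i-1},C_i\}$. So $S$ is the union of $C_0$ and the blocks $C_i\setminus C_{i-1}$ for $i$ in some index set $I$. By submodularity,

$$u_S=f(S,\cdot)-f(C_0,\cdot)-\sum_{i\in I}\big(f(C_i,\cdot)-f(C_{i-1},\cdot)\big)$$

is nonnegative on $\mathbb R^m$. Its gradient is $(2n+2)\beta$-Lipschitz, and $u_S(\bar y)\le(n+1)n^2\eta$. By (5),

$$\|\nabla u_S(\bar y)\|\le2n(n+1)\sqrt{\beta\eta}.$$

Finite differences give each $\nabla f(C_i,\bar y)$ to any desired accuracy with $m+1$ queries. Without further queries, we obtain for every $S\in\mathcal L$ an estimate $\tilde a(S)$ of $\nabla f(S,\bar y)$ with error at most $3n(n+1)\sqrt{\beta\eta}$.

**Choosing the set.** Let $\psi(a)=\max_{y\in\mathcal Y}\langle a,y-\bar y\rangle$, which is $D$-Lipschitz. Return $\bar y$ and a set $\bar S\in\mathcal L$ minimising $\psi(\tilde a(S))$.

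For $y\in\mathcal Y$ and $t=\sqrt{\eta/(\beta D^2)}\le1$,

$$\eta\ge f(S^*,\bar y+t(y-\bar y))-f(S^*,\bar y)\ge t\langle\nabla f(S^*,\bar y),y-\bar y\rangle-\eta/2.$$

Hence $\psi(\nabla f(S^*,\bar y))\le2D\sqrt{\beta\eta}$. By concavity and the choice of $\bar S$,

$$\max_{y\in\mathcal Y}f(\bar S,y)-\phi\le\delta(\bar S)+\psi(\nabla f(\bar S,\bar y))\le n^2\eta+\big(2+6n(n+1)\big)D\sqrt{\beta\eta}\le\epsilon.\qquad∎$$

### Proof of Corollary 3.8

The iterates do not depend on the rounding thresholds. Conditioning on the iterates, applying Theorem 3.2 in each round and summing gives the upper bound. For the lower bound, repeat the cost of Theorem 3.3 in every round. ∎
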